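# Exact Lifted Inference Without an Isomorphism Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted inference aims at a running time governed by the number $N$ of orbits of a model's symmetry group on assignments. For factor graphs, known algorithms achieve this only if graph isomorphism is treated as free. We remove that assumption. Exact inference on any Boolean factor graph of size $s$ takes time $(Ns)^{O(1)}$. If the factors are tables it takes time $Ns^{O(1)}$, which is optimal in $N$ under the strong exponential time hypothesis. Both results follow from a new isomorphism theorem: in Luks's exponential bound for hypergraphs, and in Babai's quasipolynomial bound for graphs, the number of vertices can be replaced by $\log N$ at the cost of a polynomial factor.

## 1 INTRODUCTION

Exact probabilistic inference is #P-hard (Roth, 1996), so efficient algorithms must rely on structure in the model. Lifted inference relies on symmetry. If a group of permutations of the $n$ variables preserves the distribution, then the $2^n$ assignments fall into $N$ orbits of constant probability, and one hopes to pay only for $N$ (Niepert and Van den Broeck, 2014).

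Holtzen, Millstein, and Van den Broeck (2019) brought this idea to exact inference on factor graphs, whose symmetries are not declared and must be discovered. Their algorithm makes up to $nN$ calls to a graph isomorphism tool. Schmalz's (1990) ladder method reduces this to the single call that finds the group. For a model of size $s$, that call costs $\exp((\log s)^{O(1)})$ by Babai (2016), or $2^{O(n)}s^{O(1)}$ by Luks (1999). Neither bound is polynomial, however few orbits there are. To our knowledge, the basic question has therefore remained open: is inference tractable on every factor graph with polynomially many orbits?

We show that it is. The reason is that isomorphism itself becomes easy when there are few orbits.

| Problem | Earlier bound | This paper |
|---|---|---|
| Automorphisms of a hypergraph | $2^{O(n)}s^{O(1)}$ | $(Ns)^{O(1)}$ |
| Automorphisms of a graph | $\exp((\log n)^{O(1)})$ | $n^{O(1)}\exp((\log\log N)^{O(1)})$ |
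| Inference, arbitrary factors | $Ns^{O(1)}+\exp((\log s)^{O(1)})$ | $(Ns)^{O(1)}$ |
| Inference, tabular factors | $Ns^{O(1)}+\exp((\log s)^{O(1)})$ | $Ns^{O(1)}$ |

Since $N\le 2^n$, the first two bounds contain those of Luks and Babai. All the algorithms are deterministic, and none is told $N$ or any symmetry. For strictly positive tables, $N$ may be taken to count the orbits of *all* variable permutations that preserve the distribution, including those that the factorization hides.

These are worst-case results with large constants. We use Babai's algorithm as a subroutine, but only on groups with short orbits on points. Evidence is treated as part of the model, so asymmetric evidence increases $N$.

## 2 MOTIVATION

Consider the soft pigeonhole model of Holtzen et al. with $m$ pigeons and holes $A,B$. The variable $x_{iA}$ says that pigeon $i$ is in hole $A$. A hard factor joins $x_{iA}$ to $x_{iB}$, and a soft factor joins any two variables of the same hole. There are $O(m^3)$ orbits. Suppose that the variable names have been erased.

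The model has two kinds of symmetry. Cycling three pigeons is *local*: it moves six variables. Exchanging the holes moves every variable. Once the local symmetries are known, we may number the pigeons arbitrarily, because all numberings are equivalent. Searching for the symmetries that preserve the numbering is then easy, since each variable has only two possible images.

We prove that this plan works for every model with few orbits. Having few orbits forces local symmetries to exist. They can be found without knowing the group, and they can be broken by a coloring at no loss. What remains is a search confined to classes of $(\log N)^{O(1)}$ variables. Some such search is unavoidable, because a model with $N$ orbits can contain an arbitrary graph on about $\log N$ vertices.

## 3 BACKGROUND

### 3.1 GROUP THEORY

Logarithms are to base 2. Let $G\le \mathrm{Sym}(V)$ and $n=|V|$. We identify an assignment with its set of true variables, and write $N(G)$ for the number of orbits of $G$ on subsets of $V$. Orbits on $V$ itself are *point orbits*.

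The *support* of a permutation is the set of points it moves, and $G[S]$ is the subgroup of elements supported in $S$. A group acting on $m$ points is a *giant* if it induces $\mathrm{Alt}(m)$ or $\mathrm{Sym}(m)$. An *array* is a set partitioned into *rows* of equal size. We write $Q(d)$ for any bound of the form $\exp((\log 2d)^{O(1)})$.

Groups are given by generators. Orders, point stabilizers, kernels, block systems and derived subgroups are computable in polynomial time (Seress, 2003).

Let $\pi(G)=\prod_\Delta(|\Delta|+1)$, where $\Delta$ ranges over the point orbits. Passing to a subgroup cannot decrease $\pi$. For $K\le G$,

$$\pi(K)\le N(K)\le |G:K|\,N(G). \tag{1}$$

The first inequality holds because the number of true variables in each point orbit is invariant. In particular, $G$ has at most $\log N(G)$ point orbits. If $G$ permutes $m$ disjoint sets of size $b$, then the multiset of their numbers of true variables is invariant, so

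$$N(G)\ge\binom{m+b}{b}\ge 2^{\min(m,b)}. \tag{2}$$

We use the following known facts.

**F1.** A primitive group of degree $m$ that is not a giant has order less than $50m^{\sqrt m}$ (Maróti, 2002). Each of its nonidentity elements moves at least $(\sqrt m-1)/2$ points (Babai, 1981; Dixon and Mortimer, 1996, §§5.3–5.4).

**F2.** For $m\ge10$, a subgroup of $\mathrm{Sym}(m)$ of index less than $\binom m2$ either is a giant, or fixes one point and is a giant on the rest (Dixon and Mortimer, 1996, Theorem 5.2B).

**F3.** Suppose that a group induces the alternating group on each of several sets of size at least 7. Call two sets *linked* if the two actions have the same kernel. Linked sets admit a unique equivariant bijection. The group maps onto the direct product of one alternating group from each linkage class. This is the standard description of subdirect products of nonabelian simple groups, together with $\mathrm{Aut}(\mathrm{Alt}(m))=\mathrm{Sym}(m)$.

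**F4.** Let $K$ have point orbits of size at most $d$, and let $\varphi:K\to\mathrm{Alt}(m)$ be onto, with $m>\max(8,2+\log d)$. If $\varphi(K_v)=\mathrm{Alt}(m)$ for every $v\in U$, then the pointwise stabilizer of $U$ also maps onto $\mathrm{Alt}(m)$ (Babai, 2016, Theorem 1.3.1).

**F5.** Two cosets inside a group with point orbits of size at most $d$ can be intersected in time $n^{O(1)}Q(d)$.

Babai (2016, Theorem 1.1.3) proves this bound for string isomorphism. To intersect $aA$ and $bB$, find the pairs $(x,y)\in A\times B$ that carry the diagonal of $V\times V$ onto $\{(u,v):au=bv\}$. These are the pairs with $ax=by$, and the point orbits involved have size at most $d^2$.

**F6** (Bochert's commutator argument). Suppose that the supports of $f$ and $g$ meet exactly in $R$, and that neither $fR$ nor $gR$ meets $R$. Then $fgf^{-1}g^{-1}$ is the product of the disjoint cycles $(v\ \,fv\ \,gv)$ for $v\in R$.

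Indeed, on the support of $g$, the permutation $f$ agrees with $\prod_{v\in R}(v\ \,fv)$. The commutator therefore equals $\prod_{v\in R}(v\ \,fv)(gv\ \,fv)$.

### 3.2 FACTOR GRAPHS & HYPERGRAPHS

A *word system* $X$ is a finite set of words $V\to\Sigma$, each with a color. Its automorphisms are the permutations of $V$ that preserve this colored set. Its size $s\ge n$ is the length of its description. A *colored hypergraph* is the special case in which the words indicate nonempty subsets of $V$, called edges. Its *rank* is the largest size of an edge.

A factor graph defines a weight $F(x)$ as a product of nonnegative rational factors, each computable in polynomial time. We assume that $Z=\sum_xF(x)$ is positive.

In the usual colored encoding (Bui et al., 2013; Holtzen et al., 2019), identical factors share a color, and edge labels distinguish arguments that are not interchangeable. Each factor thus gives a word that records its label at each variable, or a blank. Factors with the same word are merged, and the multiset of their colors becomes its color. The automorphisms of this word system are the symmetries of the factor graph, and they preserve $F$. Clauses and other compact factors may have unbounded arity.

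## 4 FINDING THE SYMMETRIES

This section proves the main theorem. We first describe the local symmetries and how to break them, and then give one algorithm for each part.

**Theorem 4.1.** *Let $X$ be a word system of size $s$, let $G=\mathrm{Aut}(X)$, and let $N=N(G)$. Generators of $G$ can be computed deterministically from $X$ alone*

*(a) in time $(Ns)^{O(1)}$;*

*(b) in time $2^{O(r)}s^{O(1)}Q(\log N)$, if $X$ is a colored hypergraph of rank $r$.*

**Corollary 4.1.** *The same bounds hold for deciding whether two colored hypergraphs are isomorphic, where $N$ is the larger of their numbers of orbits. In particular, for some absolute $\delta>0$, isomorphism is decidable in polynomial time for graphs with $N\le\exp\exp((\log n)^\delta)$.*

*Proof.* Form the disjoint union. Make every pair within either half an edge, recording its old color, if any, in its new one. Automorphisms now preserve or exchange the halves, and there are at most $N^2$ orbits. The inputs are isomorphic exactly when some generator exchanges the halves. ∎

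### 4.1 FEW ORBITS FORCE LOCAL SYMMETRIES

The next two lemmas hold for a sufficiently large absolute constant $C$. In both, $G$ is any permutation group of degree $n$, and $h$ is an integer with $N(G)\le2^h$. The proofs are in Appendices A.1 and A.2.

**Lemma 4.1.** *If $n\ge Ch$, then $G$ has a nonidentity element that moves at most $C\min(\log n,\ h/\log n)$ points.*

**Lemma 4.2.** *For any $\tau\ge Ch$, the set $V$ can be partitioned into a set $V_0$ of size at most $h^3\tau$ and a family of arrays, such that:*

1. *each array has more than $\tau$ rows;*
2. *the row sizes, counted once per array, sum to at most $h^3$;*
3. *any three rows of an array form the support of an element of $G$ of order 3 that permutes them cyclically.*

### 4.2 BREAKING LOCAL SYMMETRIES

The following lemma generalizes the numbering of the pigeons. For a coloring $\chi$ of $V$, let $G_\chi$ be the subgroup that preserves each color.

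**Lemma 4.3.** *Let $H\le\mathrm{Sym}(V)$ be generated by elements that each move at most $t$ points. From $H$ one can compute in polynomial time a coloring $\chi$ such that:*

1. *each color class meets each point orbit of $H$ in at most $9t^2$ points;*
2. *$G=HG_\chi$ for every $G\le \mathrm{Sym}(V)$ that has $H$ as a normal subgroup.*

*Proof.* Call a point orbit of $H$ *long* if it has more than $9t^2$ points. Consider a system of $m\ge2$ blocks of size $b$ on a long orbit. Some generator moves at least two blocks, and it moves at most $t/b$ of them. Hence $b\le t/2$ and $m>18t$.

Choose the system so that the action on the blocks is primitive. This action is a giant. Otherwise F1 gives $\sqrt m\le 2t/b+1\le3t/b$, and so $mb\le9t^2$.

This system is unique. Let $u$ lie in its block $B$. The stabilizer $H_u$ has index $b<m-1$ in the stabilizer of $B$, so it is a giant on the other $m-1$ blocks. Every proper block containing $u$ is $H_u$-invariant and has at most $t/2$ points. It must therefore lie in $B$.

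Apply F3 to the derived subgroup $H'$, acting on these block systems. The union of the orbits in a linkage class is an array, whose rows are the unions of corresponding blocks. The group $H'$ permutes the rows of different arrays independently, inducing the alternating group on each. In an array with $m$ rows, color the rows $1,2,\dots,m-2,0,0$. Give all remaining points color 0. This gives property 1.

The arrays and their rows are determined by $H$, so every $g\in G$ permutes them. Thus $g\chi$ is another coloring of the same form. Since $\mathrm{Alt}(m)$ is $(m-2)$-transitive, some $f\in H'$ satisfies $fg\chi=\chi$. This gives property 2. ∎

### 4.3 SEARCHING INSIDE A KNOWN GROUP

After breaking the local symmetries, we search inside an explicit group $\Gamma\le\mathrm{Sym}(V)$ whose point orbits have size at most $d$. We use two dynamic programs, proved in Appendices A.3 and A.4. The first adapts that of Luks (1999).

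**Lemma 4.4.** *Suppose that we are given an ordering of $V$ in which each prefix, as a set, has at most $D$ images under $\Gamma$. The isomorphisms in $\Gamma$ between two word systems of size at most $s$ can be computed in time $Ds^{O(1)}Q(d)$.*

**Lemma 4.5.** *For a colored hypergraph $X$ of rank $r$ and size $s$, the group $\mathrm{Aut}(X)\cap\Gamma$ can be computed in time $2^{O(r)}s^{O(1)}Q(d)$.*

### 4.4 ARBITRARY ARITY

Algorithm 1 finds local symmetries, merges the points that they exchange, and repeats on the merged parts. A symmetry that moves few parts may move many variables. The parameter $h$ is a guess for $\lceil\log N\rceil$.

The algorithm builds successively coarser partitions $\mathcal P_0,\mathcal P_1,\dots$ of $V$, with a coloring $\chi_i$ of the parts of $\mathcal P_i$. Let $\Gamma_j$ be the group of all permutations of $V$ that preserve $\mathcal P_0,\dots,\mathcal P_j$ and $\chi_0,\dots,\chi_{j-1}$. This is the automorphism group of a colored forest, so it is computable in polynomial time. Put $G_j=G\cap\Gamma_j$.

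> **Algorithm 1** (input: $X$, $h$)
>
> 1. Let $\mathcal P_0$ be the partition into singletons, and set $j=0$.
> 2. Let $n_j=|\mathcal P_j|$. If $n_j<Ch$, compute $G_j$ and return its generators together with all saved elements.
> 3. Set $t=\lfloor C\min(\log n_j,\ h/\log n_j)\rfloor$. For each permutation $\rho$ of $\mathcal P_j$ that moves at most $t$ parts, save an element of $G_j$ inducing $\rho$, if one exists.
> 4. Let $H$ be generated by the successful $\rho$. If $H$ is trivial, reject $h$.
> 5. Obtain $\chi_j$ from $H$ by Lemma 4.3. Obtain $\mathcal P_{j+1}$ by merging the parts in each orbit of $H$. Increase $j$ and go to line 2.

*Proof of Theorem 4.1(a).*

**Correctness.** We show by induction that:

- $\mathcal P_j$ is $G$-invariant;
- $G_j$ and $G$ induce the same group $\bar G$ on $\mathcal P_j$;
- $G_j$ and the saved elements generate $G$.

All three hold for $j=0$. Suppose that they hold for $j$. Then $H$ is generated by all elements of $\bar G$ that move at most $t$ parts, so it is normal in $\bar G$. Hence $\mathcal P_{j+1}$ is invariant.

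Lemma 4.3 gives $\bar G=H\bar G_{\chi_j}$, and $G_{j+1}$ is the full preimage of $\bar G_{\chi_j}$ in $G_j$. So $G_{j+1}$ and the newly saved elements generate $G_j$. Those elements act trivially on $\mathcal P_{j+1}$, which completes the induction. Any returned answer is therefore correct, whatever $h$ is.

**Progress.** Now suppose that $N\le2^h$. Subsets of $\mathcal P_j$ correspond equivariantly to unions of parts, so $N(\bar G)\le2^h$. By Lemma 4.1, line 4 never rejects. The number of parts falls in every round, so there are at most $n$ rounds. Each round tries at most $n_j^{2t}=2^{O(h)}$ permutations.

**The shape of the forest.** Fix a point $v$, with point orbit $\Delta$ under $G$, and let $B_i\in\mathcal P_i$ contain $v$. The parts of $\mathcal P_i$ inside $B_{i+1}$ are $G$-images of $B_i$. So they have equal size, and every $B_i$ is a block of $G$ on $\Delta$.

Let $c_i$ count the parts of $\mathcal P_i$ inside $B_{i+1}$ that have the color of $B_i$. Then

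$$c_i\le |B_{i+1}|/|B_i|\qquad\text{and}\qquad c_i\le 9C^2h.$$

The second bound follows from Lemma 4.3, because $t^2\le C^2h$ in every round.

By (2), each $B_i$ satisfies $|B_i|\le h$ or $|\Delta|/|B_i|\le h$. The product of the $c_i$ with $|B_{i+1}|\le h$ is thus at most $h$, and so is the product of those with $|B_i|>h$. At most one index belongs to neither case. Consequently

$$\prod_i c_i=O(h^3),\qquad \sum_i(c_i-1)=O(h). \tag{3}$$

**The cost of a search.** Let $\Gamma_j^0$ be the subgroup of $\Gamma_j$ that fixes each part of $\mathcal P_j$. By (3), its point orbits have size $O(h^3)$.

Order $V$ by a depth-first traversal of the forest, with siblings sorted by color, and consider the prefix ending at $v$. Its image under $\gamma\in\Gamma_j^0$ is determined by $\gamma v$ together with, for each $i$, a subset of the $c_i-1$ siblings of $\gamma B_i$ that share its color. By (3), there are $2^{O(h)}$ such images.

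To test $\rho$ in line 3, find $\gamma_0\in\Gamma_j$ inducing $\rho$ by colored tree isomorphism. If there is none, the test fails. Otherwise apply Lemma 4.4 to look for $\gamma\in\Gamma_j^0$ with $\gamma X=\gamma_0^{-1}X$, and save $\gamma_0\gamma$. This takes time $2^{O(h)}s^{O(1)}$.

In line 2, apply Lemma 4.4 to $\Gamma_j$ itself. This multiplies the bound on point orbits by $n_j$, and the bound on prefix images by $n_j2^{n_j}$. Since $n_j<Ch$, the cost is again $2^{O(h)}s^{O(1)}$.

Finally, try $h=1,2,\dots$, abandoning a run when it exceeds the time bound just proved for that $h$. Some run with $h\le\lceil\log N\rceil$ returns. ∎

### 4.5 SMALL ARITY

For part (b), we cannot afford to guess the support of a local symmetry. We grow it from three points instead.

Fix an integer $k$ and a set $S\subseteq V$. The *view* of a set $o\subseteq V\setminus S$ is

$$\{(e\cap S,\ \mathrm{color}(e)) : e\text{ is an edge and } e\setminus S=o\}.$$

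Sort the sets $o$ with nonempty view into *families* of equal view. A point outside $S$ is *popular* if it lies in at least a $1/(3k)$ fraction of the members of some family. Members have size at most $r$, so each family makes at most $3kr$ points popular.

The *closure* $\mathrm{cl}(S)$ is obtained by adding all popular points to $S$, recomputing the views, and repeating until no point is popular. This takes polynomial time, and $\mathrm{cl}(gS)=g\,\mathrm{cl}(S)$ for $g\in G$. In the pigeonhole model with many pigeons, the closure of $\{x_{1A},x_{2A},x_{3A}\}$ consists of the six variables of those pigeons.

**Lemma 4.6.** *Suppose that $S=\mathrm{cl}(S)$, and that $g\in G$ stabilizes $S$ and moves at most $3k$ points. Then the permutation $g_S$ that agrees with $g$ on $S$ and fixes all other points belongs to $G$.*

*Proof.* Fix a family. Each point outside $S$ that $g$ moves lies in less than a $1/(3k)$ fraction of its members. So some member $o$ is fixed pointwise by $g$. Then $g$ preserves the view of $o$, which is the view of the whole family. Thus $g$ preserves every view, and $g_S$ sends each edge to an edge of the same color. ∎

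> **Algorithm 2** (input: $X$, $h$)
>
> 1. Set $k=h^3$, $\tau=3kr+3+Ch$ and $t=k(\tau+3)$.
> 2. Compute the closure of every set of three points. If one has more than $t$ points, reject $h$.
> 3. For each closure $S$, compute $G[S]$ by Lemma 4.5 with $\Gamma=\mathrm{Sym}(S)$. Let $H$ be the group that these generate. If $H$ has more than $t$ point orbits, reject $h$.
> 4. Obtain $\chi$ from $H$ by Lemma 4.3. Compute $G_\chi$ by Lemma 4.5 with $\Gamma=\mathrm{Sym}(V)_\chi$. Return generators of $H$ and $G_\chi$.

*Proof of Theorem 4.1(b).* The group $G$ permutes the closures, so $H$ is normal in $G$. By Lemma 4.3, any returned answer is correct. The color classes of $\chi$ have at most $9t^3$ points. A run therefore takes time $2^{O(r)}s^{O(1)}Q(hr)$, which is $2^{O(r)}s^{O(1)}Q(h)$.

We try $h=1,2,\dots$, so it remains to show that $h$ is accepted when $N\le2^h$. Take $V_0$ and the arrays from Lemma 4.2.

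Given three points, let $U$ be the union of $V_0$ and the rows containing them. Then $|U|\le t$. Let $K$ be the pointwise stabilizer of $U$ in $G$. By property 3 of Lemma 4.2, the $K$-orbit of a point outside $U$ meets every row of its array outside $U$. That orbit has more than $3kr$ points.

As long as $S\subseteq U$, the group $K$ preserves each family. The points made popular by a family then form a $K$-invariant set of size at most $3kr$, so they lie in $U$. Hence the closure stays inside $U$, and line 2 does not reject.

Next let $u$ lie in a row $R$, and let $R'$ be another row of the same array. Lemma 4.2 gives $g\in G$ of order 3 that moves at most $3k$ points and has $gR=R'$. The set $S=\mathrm{cl}(\{u,gu,g^2u\})$ is $g$-invariant, so $g_S\in H$ by Lemma 4.6. The $H$-orbit of $u$ therefore meets every row of its array. It follows that $H$ has at most $|V_0|+k\le t$ point orbits, and line 3 does not reject. ∎

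## 5 EXACT LIFTED INFERENCE

Once the group is known, no further isomorphism test is needed. The following lemma is Schmalz's (1990) ladder method. Appendix A.5 verifies its running time.

**Lemma 5.1.** *Given $G\le\mathrm{Sym}(V)$, one can compute in time $N(G)\,n^{O(1)}$ a representative of every orbit on assignments, together with its stabilizer. Afterwards, any assignment can be mapped to its representative in time $n^{O(1)}$.*

By *exact inference* we mean computing $Z$, all single-variable marginals and a most probable assignment, and building a table that yields exact samples in expected polynomial time.

**Theorem 5.1.** *Let a factor graph have size $s$, and let its symmetry group have $N$ orbits on assignments.*

*(a) Exact inference takes time $(Ns)^{O(1)}$.*

*(b) If the factors are tables, it takes time $Ns^{O(1)}$. If the tables are also strictly positive, then $N$ may be replaced by the number of orbits of the group of all variable permutations that preserve the distribution.*

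*Proof.* Suppose that we know a group $G$ preserving $F$. Apply Lemma 5.1, and give each representative $x$ the weight $w(x)=F(x)\,|G|/|\mathrm{Stab}(x)|$. Then $Z=\sum_xw(x)$. A variable in the point orbit $\Delta$ is true with probability

$$\frac1Z\sum_x w(x)\,\frac{|x\cap\Delta|}{|\Delta|}.$$

A representative maximizing $F$ is a most probable assignment. To sample, draw $x$ in proportion to $w$ by binary search in the partial sums, and apply a uniform element of $G$. The computation before sampling costs $N(G)s^{O(1)}$. Part (a) now follows from Theorem 4.1(a).

For (b), we use the canonical parameterization of a Markov network (Koller and Friedman, 2009). Replace every zero entry by a formal symbol $\varepsilon$. The resulting product $\tilde F$ takes values in the abelian group $\{a\varepsilon^j:a\in\mathbb Q_{>0},\,j\in\mathbb Z\}$. Define

$$c(T)=\prod_{U\subseteq T}\tilde F(U)^{(-1)^{|T\setminus U|}},\qquad\text{so that}\qquad \tilde F(x)=\prod_{T\subseteq x}c(T).$$

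A factor contributes 1 to $c(T)$ unless its scope contains $T$. Hence the nonempty sets $T$ with $c(T)\ne1$, colored by $c(T)$, form a hypergraph of rank at most $\log s$ that is computable in polynomial time.

By the two displayed formulas, the automorphism group $G$ of this hypergraph consists exactly of the permutations that preserve $\tilde F$. It preserves $F$ and contains every symmetry of the factor graph, so $N(G)\le N$. When there are no zeros, it is the full symmetry group of the distribution. Theorem 4.1(b) finds it in time $s^{O(1)}Q(\log N(G))$, which is at most $N(G)s^{O(1)}$. ∎

**Optimality.** For fixed $k$, a $k$-CNF formula is a tabular factor graph of polynomial size with $N\le2^n$. Finding a most probable assignment in time $N^{1-\epsilon}s^{O(1)}$ would therefore refute the strong exponential time hypothesis (Impagliazzo and Paturi, 2001).

## 6 RELATED WORK

**Lifted inference.** Niepert and Van den Broeck (2014) prove tractability when an exchangeable decomposition of bounded width is supplied. Bui et al. (2013) and Holtzen et al. (2019) obtain symmetries from isomorphism tools. The orbit sum in Section 5 is theirs and Niepert and Van den Broeck's. Our contribution is the bound on the cost of finding the group.

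**Isomorphism.** Arvind et al. (2015) extend Luks's dynamic program to hypergraphs with small color classes. Neuen (2022) treats hypergraphs under a given group with restricted composition factors. Those bounds depend on structure that comes with the input, whereas ours depend on the unknown automorphism group. Automorphisms of small support are used in practice by Darga et al. (2008), and Arvind et al. (2017) study their parameterized complexity. Our closure was suggested by the model-theoretic notion of algebraic closure.

**Groups with few orbits.** Babai, Beals, and Takácsi-Nagy (1992) bound the circuit size of $G$-invariant functions by a polynomial in $N(G)$, for a known group $G$. Babai and Pyber (1994) show that subexponential $N(G)$ forces large alternating composition factors. Lemmas 4.1 and 4.2 follow the structural approach of those papers.

## 7 CONCLUSION & FUTURE WORK

Having few orbits is enough, on its own, to make exact inference on a factor graph tractable. For tabular factors, discovering the symmetries costs asymptotically no more than listing the orbits, up to a polynomial factor. We do not know whether the linear bound extends to compact factors of unbounded arity, or whether it can be achieved in polynomial space.

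## A Proofs

### A.1 Proof of Lemma 4.1

We descend a chain of subgroups. Each step either increases $\pi$ enough to pay for its index, or exposes an element of small support.

**Lemma A.1.** *There is an absolute constant $d$ with the following property. Every permutation group $K$ whose largest point orbit $\Delta$ has more than $d$ points has a proper subgroup $K_0$ satisfying one of these conditions:*

*(i) $|K:K_0|^2\le\pi(K_0)/\pi(K)$;*

*(ii) $K$ transitively permutes $m$ disjoint sets of some size $b$, with kernel $K_0$, where $m^{11}\ge|\Delta|$, and some nonidentity element of $K$ moves at most $3b$ points.*

*Proof.* Choose a system of $m\ge2$ blocks of size $b_0$ on $\Delta$ such that the action $\varphi$ on the blocks is primitive. Let $K_0=\ker\varphi$, and suppose that (i) fails.

For integers $j\ge2$ and $c\ge1$, we have $jc+1\le(c+1)^{4j/5}$. (Check $j=2$. Each further increment of $j$ multiplies the left side by at most $3/2$ and the right side by at least $2^{4/5}$.) So splitting a point orbit into $j$ pieces of size $c$ multiplies $\pi$ by at least $(c+1)^{j/5}$. The point orbits of $K_0$ refine the blocks, and therefore

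$$(b_0+1)^{m/5}\le\pi(K_0)/\pi(K)<|\varphi(K)|^2\le m^{2m}. \tag{4}$$

Thus $b_0<m^{10}$ and $|\Delta|<m^{11}$. By choosing $d$ large, we may assume that $m$ is large. Inequality (4) also gives $|\varphi(K)|>2^{m/10}$, so $\varphi(K)$ is a giant by F1.

The $K$-orbit of any point $v$ splits into $|\varphi(K):\varphi(K_v)|$ orbits of $K_0$ of equal size. By (4), this number is less than $10m\log m$. By F2, either $\varphi(K_v)$ is a giant, or it fixes a single index $i$ and is a giant on the rest.

Let $R_i$ be the set of points of the second kind with fixed index $i$. It contains the $i$th block of $\Delta$. The group $K$ permutes $R_1,\dots,R_m$ according to $\varphi$, so these sets have a common size $b$.

Let $T\subseteq\{1,\dots,m\}$ have size at least $m/2$, and apply F4 to $\varphi^{-1}(\mathrm{Alt}(T))$. Its point orbits have size less than $m^{11}$. The stabilizer of any point outside $\bigcup_{i\in T}R_i$ maps onto $\mathrm{Alt}(T)$. Hence every even permutation of $T$ lifts to an element supported in $\bigcup_{i\in T}R_i$.

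Choose two such sets $T$ that meet only in the index 1, and for each choose a lift that moves this index. By F6, their commutator moves exactly $3b$ points. This proves (ii). ∎

Now let $n\ge Ch$, where $C\ge4d$ is large. The group $G$ is nontrivial because $N(G)<2^n$. Let $\mu$ be the least number of points moved by a nonidentity element.

Starting from $G$, apply Lemma A.1 repeatedly until reaching a group $K^*$ whose point orbits have size at most $d$. The indices of the steps of type (i) multiply to at most $\pi(K^*)^{1/2}$.

A step of type (ii) has index at most $m^m$. It shrinks the point orbits of $mb\ge m\mu/3$ points by a factor of at least $m$. The sum of $\log|\text{orbit of }v|$ over all $v$ starts at no more than $n\log n$ and never increases. So the indices of these steps multiply to at most $2^{3n(\log n)/\mu}$. By (1),

$$\frac{n}{2d}\le\tfrac12\log\pi(K^*)\le h+\frac{3n\log n}{\mu}.$$

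Since $h\le n/(4d)$, this gives $\mu\le12d\log n$, which proves the lemma when $h\ge(\log n)^2$. A step of type (ii) must occur, since otherwise the last term could be omitted.

Suppose now that $h<(\log n)^2$, and let $K$ be the group at the first step of type (ii). By (1), $N(K)\le2^h\pi(K)^{1/2}\le2^hN(K)^{1/2}$. Hence $N(K)\le2^{2h}$, and $K$ has at most $2h$ point orbits. As $n\ge C$ is large,

$$m\ge(n/2h)^{1/11}\ge n^{1/12}>4h^2.$$

By (2), $\binom{m+b}{b}\le2^{2h}$ and $b\le2h\le\sqrt m$. So $m^{b/2}\le(m/b)^b\le2^{2h}$. We conclude that $\mu\le3b\le144h/\log n$. ∎

### A.2 Proof of Lemma 4.2

On each point orbit with more than $h$ points, choose a maximal chain of block systems. Call the blocks of its finest system with at most $h$ blocks *segments*, and the blocks of the next finer system *cells*. By (2), cells have at most $h$ points. The stabilizer of a segment acts primitively on the cells in it. Treat each smaller point orbit as one segment with one cell. There are at most $h^2$ segments in all.

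Fix a large constant $C_0$ and a prime $p$ with $C_0h<p\le2C_0h$. Call a segment *large* if it has $m\ge p$ cells.

Let $P$ be the group induced on the cells of a large segment by its stabilizer. Two nonempty unions of these cells are $G$-equivalent only if they are $P$-equivalent. Hence $2^m/|P|\le2^h$, and F1 shows that $P$ is a giant.

Let $K$ be the normal subgroup of $G$ that stabilizes every segment. The quotient $G/K$ embeds in a product of symmetric groups of degree at most $h$, so its order is prime to $p$. Since $p$ divides $|P|$, the group $K$ induces a nontrivial normal subgroup of $P$, which is again a giant.

Apply F3 to $K'$, acting on the cells of the large segments. Each linkage class becomes an array whose rows are the unions of corresponding cells. The row sizes sum to at most $h^3$.

Take a $p$-cycle on the rows of one array. By F3, it lifts to an element of $K'$ that fixes all rows of the other arrays. A suitable power of this element induces the same cycle and has order a power of $p$.

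An element of $p$-power order acts trivially on every invariant set of size less than $p$. So this element stabilizes each cell of each segment that is not large, and it fixes pointwise every cell that it stabilizes. Its support is therefore exactly the union of the $p$ chosen rows.

Let $V_0$ be the union of the segments with at most $\tau$ cells, so that $|V_0|\le h^3\tau$. If $C\ge4C_0$, every remaining array has more than $\tau\ge2p$ rows. Given three of its rows $R_1,R_2,R_3$, choose two $p$-cycles that share only $R_1$ and send it to $R_2$ and $R_3$, respectively. By F6, the commutator of their lifts has property 3. ∎

### A.3 Proof of Lemma 4.4

Let the ordering be $v_1,\dots,v_n$, with prefixes $P_i$, and list the $\Gamma$-orbit of each prefix. We may assume that the two word systems $X$ and $Y$ are nonempty.

For a partial word $\alpha$, let $X|\alpha$ consist of the colored words of $X$ that extend $\alpha$, with the positions of $\alpha$ deleted. Suppose that $\alpha$ is the restriction of a word of $X$ to $P_i$, and that $\beta$ is the restriction of a word of $Y$ to an image $P'$ of $P_i$. Define

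$$I(\alpha,\beta)=\{\gamma\in\Gamma:\ \gamma P_i=P',\ \ \gamma(X|\alpha)=Y|\beta\}.$$

Each such set is empty or a coset, and there are at most $(n+1)Ds^2$ of them. We compute them in order of decreasing $i$. For $i=n$, the set is $\Gamma$ if the two words have the same color, and is empty otherwise.

For $i<n$, consider each $w\notin P'$ such that $P'\cup\{w\}$ is an image of $P_{i+1}$. Discard $w$ unless the symbols that occur at $v_{i+1}$ in $X|\alpha$ are those that occur at $w$ in $Y|\beta$. The members of $I(\alpha,\beta)$ that send $v_{i+1}$ to $w$ then form the set

$$\{\gamma\in\Gamma:\gamma v_{i+1}=w\}\ \cap\ \bigcap_a I\big(\alpha[v_{i+1}\mapsto a],\ \beta[w\mapsto a]\big),$$

where $a$ ranges over those symbols. Compute this set by F5, and take the union over $w$. The union is known to be empty or a coset, so generators for it are found in polynomial time. The entry for $i=0$ is the answer. ∎

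### A.4 Proof of Lemma 4.5

We may assume that $X$ has an edge. A *face* is a subset of an edge, so there are at most $2^rs$ faces. For a face $T$, let $X_T$ consist of the sets $e\setminus T$ for edges $e\supseteq T$, with their colors. For faces of equal size, in order of decreasing size, we compute

$$I(T,T')=\{\gamma\in\Gamma:\gamma X_T=X_{T'}\}.$$

Let $U$ be the set of $v\notin T$ for which $T\cup\{v\}$ is a face, and define $U'$ likewise. The set $I(T,T')$ is empty unless $T$ and $T'$ are both non-edges or are edges of the same color. In the remaining case, $\gamma\in\Gamma$ belongs to it exactly when

$$\gamma U=U'\qquad\text{and}\qquad \gamma\in I(T\cup\{v\},\,T'\cup\{\gamma v\})\ \text{ for all } v\in U.$$

We first solve these conditions separately for each $v$, and then force the solutions to agree. Let $W$ consist of the permutations $(v,w)\mapsto(\sigma v,\gamma_vw)$ of $V\times V$ such that:

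- $\sigma$ preserves each point orbit of $\Gamma$, and $\sigma U=U'$;
- $\gamma_v\in I(T\cup\{v\},\,T'\cup\{\sigma v\})$ for $v\in U$;
- $\gamma_v\in\Gamma$ for $v\notin U$.

The entries already computed classify the points $v\in U$ by their point orbit and by the $\Gamma$-isomorphism type of $X_{T\cup\{v\}}$, and likewise for $U'$. If corresponding classes differ in size, then $W$ is empty. Otherwise $W$ is a coset of a direct product of wreath products, and those entries supply a representative and generators.

Now $I(T,T')$ is the intersection of $W$ with the diagonal action of $\Gamma$ on $V\times V$. Both preserve each product of two point orbits of $\Gamma$, so F5 computes the intersection in time $n^{O(1)}Q(d)$. The answer is $I(\emptyset,\emptyset)$. ∎

### A.5 Proof of Lemma 5.1

We proceed by the size $k$ of the set, starting with $\emptyset$ and its stabilizer $G$. Suppose that we have the representatives of size $k$, their stabilizers, and a procedure that finds an element of $G$ carrying any $k$-set to its representative.

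A *flag* is a pair $(R,v)$, where $R$ is such a representative and $v$ is the least point of an orbit of $\mathrm{Stab}(R)$ outside $R$. Let $S$ be a $(k+1)$-set and let $u\in S$. The pair $(S\setminus\{u\},u)$ is $G$-equivalent to exactly one flag. One call to the procedure and one point orbit computation find that flag, together with an element $g_u$ carrying the pair to it.

Scan the flags. On meeting an unmarked flag $(R,v)$, declare $S=R\cup\{v\}$ a representative. For each $u\in S$, mark the flag of $(S\setminus\{u\},u)$ and store $g_u^{-1}$ with it. This marks exactly the flags whose sets lie in the orbit of $S$, so each orbit receives one representative.

The group $\mathrm{Stab}(S)$ is generated by $\mathrm{Stab}(R)_v$ and those $g_u$ whose flag is $(R,v)$, since the latter represent its cosets. We reduce each generating set to size $O(n^2)$.

To carry an arbitrary $(k+1)$-set to its representative, delete any point, find the flag, and apply the stored element. This makes a single recursive call, so it takes polynomial time. There are at most $nN(G)$ flags over all sizes, and each needs polynomial work. ∎
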